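# HOW MUCH MIXING DO MINIMUM DISTANCE REGRESSION-TYPE ESTIMATES NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roussas and Yatracos estimated a $q$-smooth regression-type function on $[0,1]^d$ at the $L_1$ rate $n^{-q/(2q+d)}$, assuming summable φ-mixing coefficients. It is shown, under their other assumptions, that a single inequality $\varphi(m)<1/2$ suffices. In binary regression, no estimate can improve the constant $1/2$ or the dependence on $m$. For α-mixing coefficients bounded by $\exp(-k^\gamma)$, $0<\gamma<1$, the order of the risk of their estimate is found in the worst case over nets with the optimal order of entropy. In this worst case, the rate is retained exactly when $\gamma\ge d/(q+d)$, and consistency exactly when $\gamma>d/(2q+d)$.

*Key words and phrases:* Kolmogorov's entropy, lower bound, maximal inequality, minimum distance estimation, φ-mixing, strong mixing.

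## 1. Introduction

Suppose that a stationary time series is to be predicted from a fixed number of its past values. Writing $X_i$ for these values and $Y_i$ for the one to be predicted, one obtains a regression problem with dependent pairs. In the regression-type formulation of Yatracos (1989a, 1992), $X_i$ lies in $\mathcal X=[0,1]^d$ and, given $X_i=x$, the response has a density $f(\cdot\mid x,\theta(x))$ of known form. The unknown smooth function $\theta$ need not be a conditional mean. It is estimated by choosing one point of a finite net, by the minimum distance method of Yatracos (1985).

Roussas and Yatracos (1996), henceforth RY, obtained for this estimate the rate $a_n=n^{-q/(2q+d)}$ of the independent case, assuming $\sum\varphi(k)<\infty$. They also raised the question of α-mixing. The aim here is to find how far their theorem extends in both directions.

For φ-mixing, the speed of decay turns out to be irrelevant. If $\varphi(m)\le\varphi_0<1/2$ and the law of $X_i$ dominates a multiple of Lebesgue measure, the risk is $O(a_n)$. With a mesh adapted to $m$, it is $O((m/n)^{q/(2q+d)})$. Examples show that the latter order is minimax in binary regression, and that no uniformly consistent estimate exists when $\varphi_0=1/2$.

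For α-mixing, the theorem breaks down even at rates faster than every power. If $\alpha(k)\le\exp(-k^\gamma)$, $0<\gamma<1$, the worst risk over nets of mesh $a_n$ and entropy $O(a_n^{-d/q})$ has exact order
$$\min\{1,\;a_n+n^{d/(\gamma(2q+d))-1}\}.$$
The examples use binary regression with uniform design, and nets obtained from any most economical one by adding a vanishing proportion of points. For $\gamma<d/(2q+d)$, one fixed sequence makes the estimate converge almost surely to the wrong function.

The closest earlier work is as follows. The exponential inequalities of Rio (2000), Samson (2000) and Peligrad et al. (2007) can replace the one used by RY, but each needs a summability condition to reach the order of the independent case. Deb and Mukherjee (2024) recover independent-data rates for sufficiently large classes under non-summable, polynomially decaying β-mixing coefficients. Dedecker et al. (2026) treat empirical processes under geometric α-mixing. The upper bound for α-mixing below is a direct consequence of Merlevède et al. (2011). The matching lower bound, and the maximal inequality that needs no mixing rate, appear to be new.

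Several devices are borrowed. The dyadic variance recursion goes back to Ibragimov (1975), and the stopping argument under φ-mixing follows Peligrad (1985). Stable online algorithms were applied to mixing data by Agarwal and Duchi (2013) and Abélès et al. (2024). The new steps are to regularize in two norms at once, and to bound conditional means at all dyadic scales jointly. Long runs are a familiar source of counterexamples in large deviations; see Bryc and Smolenski (1993).

Section 2 contains the assumptions and two lemmas. The main results are stated and proved in Section 3, and the lemmas are proved in the Appendix. The letters $c,C$ denote positive constants which may change from line to line.

## 2. Definitions, assumptions, and preliminary results

Let $\{Z_i\}$, $i\in\mathbb Z$, be strictly stationary with values in a Euclidean space. Put $\mathcal F_j=\sigma(Z_i,i\le j)$ and $\mathcal G_j=\sigma(Z_i,i\ge j)$.

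**Definition 2.1.** With suprema over $A\in\mathcal F_0$, $P(A)>0$, and $A'\in\mathcal G_k$, set
$$\varphi(k)=\sup|P(A'\mid A)-P(A')|,\qquad \alpha(k)=\sup|P(A\cap A')-P(A)P(A')|.$$
Let $\rho(k)$ be the maximal correlation of $\mathcal F_0$ and $\mathcal G_k$.

Recall that $\alpha(k)\le\rho(k)$. Also, the conditional law of the variables from time $k$ on, given $\mathcal F_0$, is a.s. within $\varphi(k)$ of their unconditional law in total variation.

Two published results will be used. The first is due to Csáki and Fischer; see Bradley (2005), Section 5. If the σ-fields $\mathcal A_s\vee\mathcal B_s$, $s\geq1$, are independent, then the maximal correlation of $\bigvee\mathcal A_s$ and $\bigvee\mathcal B_s$ is the supremum of those of the pairs $(\mathcal A_s,\mathcal B_s)$.

The second follows from Theorem 1 and Remark 1 of Merlevède et al. (2011). If $\alpha(k)\le\exp(-k^\gamma)$, $0<\gamma<1$, and $g(Z_1)$ is centered and bounded by 1, then, for $n\ge4$, $x\ge2$ and $C=C(\gamma)$,
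$$P\Big(\Big|\sum_{i=1}^n g(Z_i)\Big|\ge x\Big)\le n e^{-x^\gamma/C}+2e^{-x^2/(Cn)}.\tag{2.1}$$

**Definition 2.2.** Let $p\ge0$ be an integer, $p<q\le p+1$, and $B,L>0$. The set $\Theta$ consists of the functions on $\mathcal X$ with $\|\theta\|_\infty\le B$ whose partial derivatives of order $p$ satisfy $|\theta^{(s)}(x)-\theta^{(s)}(y)|\le L|x-y|^{q-p}$. An *$a$-net* is a finite subset of $\Theta$ which is $a$-dense in the sup-norm.

The set $\Theta$ is compact, and the least cardinality $N(a)$ of an $a$-net satisfies $\log N(a)\asymp a^{-d/q}$ as $a\to0$ (Kolmogorov and Tikhomirov (1961)). Write $\|\theta\|=\int_{\mathcal X}|\theta|\,dx$ and
$$H_n=a_n^{-d/q}=n^{d/(2q+d)},\qquad\text{so that}\quad (H_n/n)^{1/2}=a_n.$$

ASSUMPTIONS.

(A1) The sequence $Z_i=(X_i,Y_i)$ is strictly stationary. Given $X_i=x$, the response $Y_i$ has law $P_{x,\theta(x)}$ with density $f(\cdot\mid x,\theta(x))$, for some $\theta\in\Theta$. The family is jointly measurable.

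(A2) For positive constants $C_1,C_2$ and all $x,s,t$,
$$C_1|s-t|\le\|f(\cdot\mid x,s)-f(\cdot\mid x,t)\|_{L_1}\le C_2|s-t|.$$

(A3) The law of $X_1$ is at least $M_1>0$ times Lebesgue measure on $\mathcal X$.

*Remark 2.1.* The design assumption of RY implies (A3). It requires that, with probability tending to 1, every ball of radius $n^{-\lambda}$ centered in $\mathcal X$ contain at least $cn^{1-\lambda d}$ design points. Taking expectations gives $P(|X_1-x|<n^{-\lambda})\ge (c/2)n^{-\lambda d}$ for all $x$ and large $n$. Now integrate against a continuous nonnegative function of $x$ and let $n\to\infty$.

All the examples use the *binary model*: $B\le1$, $X_i$ is uniform, $Y_i=\pm1$ and $E(Y_i\mid X_i)=\theta(X_i)$. Here (A2) and (A3) hold with all constants equal to 1.

**LEMMA 2.1.** *Suppose $\varphi(m)\le\varphi_0<1/2$. Let $g_1(Z_1),\dots,g_N(Z_1)$ be centered and bounded by 1. Then, for $n\ge m$ and a constant $C$ depending only on $\varphi_0$,*
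$$E\max_{s\le N}\Big|\frac1n\sum_{i=1}^n g_s(Z_i)\Big|\le C\sqrt{\frac mn}\,\Big\{\sqrt{\log 2N}+e^{C\sqrt{\log(2n/m)}}\Big\}.$$

The two terms are added, whereas a union bound would multiply them. This is why the mixing rate disappears from the nonparametric problem.

For the second lemma, fix $0<\gamma<1$ and $\beta>0$. Put $\mu_l=\kappa\exp(-\beta l^\gamma)$, $l\ge1$, with $\kappa$ chosen so that $\sum\mu_l=\log2$, and let $\nu_l=\mu_l-\mu_{l+1}$. Independently for each interval of integers, lay down a Poisson number of copies of it, with mean $\nu_l$ if it has $l$ points. Set $\xi_i=1$ if $i$ is covered, and $\xi_i=-1$ otherwise.

**LEMMA 2.2.** *If $\beta$ is large enough, depending on $\gamma$, the stationary sequence $\{\xi_i\}$ has mean zero and satisfies, for all $k,K\ge1$,*
$$\rho(k)\le\exp(-k^\gamma),\qquad P(\xi_1=\dots=\xi_K=1)\ge(\kappa/2)\exp(-\beta K^\gamma).$$

## 3. Formulation and proof of main results

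Given a net $\Theta_n=\{\theta_1,\dots,\theta_N\}$, set
$$A_{k\ell}(x)=\{y:f(y\mid x,\theta_k(x))>f(y\mid x,\theta_\ell(x))\},$$
$$g_{k\ell j}(x,y)=I\{y\in A_{k\ell}(x)\}-P_{x,\theta_j(x)}(A_{k\ell}(x)).$$
The estimate $\hat\theta_n$ of RY is any minimizer over $\Theta_n$ of
$$D_n(\theta_j)=\max_{k<\ell}\Big|\frac1n\sum_{i=1}^n g_{k\ell j}(Z_i)\Big|.\tag{3.1}$$

**THEOREM 3.1.** *Assume (A1)–(A3) and $\varphi(m)\le\varphi_0<1/2$, where $m\le n$. For every $a$-net with $N$ points,*
$$E\|\hat\theta_n-\theta\|\le C\Big[a+\sqrt{\frac mn}\Big\{\sqrt{\log 2N}+e^{C\sqrt{\log(2n/m)}}\Big\}\Big],\tag{3.2}$$
*where $C$ depends only on $\varphi_0,C_1,C_2,M_1$. Consequently, with constants depending also on $\Theta$:*

*(i) a most economical $a_n$-net gives risk at most $C\sqrt m\,a_n$;*

*(ii) a most economical net of mesh $(m/n)^{q/(2q+d)}$ gives risk at most $C(m/n)^{q/(2q+d)}$.*

Part (i) requires no knowledge of $m$, and applies to every stationary φ-mixing sequence.

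**COROLLARY 3.1.** *In case (ii), the partial derivatives of order $[s]\le p$ satisfy $E\|\hat\theta_n^{(s)}-\theta^{(s)}\|\le C(m/n)^{(q-[s])/(2q+d)}$.*

**THEOREM 3.2.** *In the binary model, let $R_n(m,\varphi_0)$ be the minimax $L_1$ risk, over all estimates, for $\theta\in\Theta$ and stationary sequences with $\varphi(m)\le\varphi_0$. Uniformly in $1\le m\le n$,*
$$R_n(m,\varphi_0)\asymp(m/n)^{q/(2q+d)}\quad\text{if }0<\varphi_0<1/2,\qquad R_n(m,1/2)\ge B/8.$$

For the remaining results, let $0<\gamma<1$ and
$$r_n=\min\{1,\;a_n+H_n^{1/\gamma}/n\}.$$
A sequence of $a_n$-nets is called *admissible* if their log-cardinalities are $O(H_n)$. Mesh and cardinality are the only properties of the net used by RY.

**THEOREM 3.3.** *(i) Assume (A1)–(A3) and $\alpha(k)\le\exp(-k^\gamma)$. For admissible nets, $E\|\hat\theta_n-\theta\|\le Cr_n$.*

*(ii) Consider the binary model, with $\gamma<d/(q+d)$, and let $\Theta_n^0$ be any admissible nets. There are nets $\Theta_n\supset\Theta_n^0$ with $|\Theta_n|/|\Theta_n^0|\to1$ and, for each $n$, a stationary sequence with $\theta\equiv0$ and $\rho(k)\le\exp(-k^\gamma)$, such that*
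$$P(\|\hat\theta_n-\theta\|\ge c\,r_n)\to1,$$
*however ties in (3.1) are broken.*

If $\gamma\ge d/(q+d)$, then $r_n\asymp a_n$, which is already a lower bound under independence. Thus $r_n$ is the exact worst-case order for every $\gamma\in(0,1)$. It tends to zero exactly when $\gamma>d/(2q+d)$.

**THEOREM 3.4.** *Consider the binary model, with $\gamma<d/(2q+d)$ and $0<t<B$. There is one stationary sequence, with $\theta\equiv t$ and $\rho(k)\le\exp(-k^\gamma)$, having the following property. Any admissible nets $\Theta_n^0$ can be enlarged to nets $\Theta_n$, with $|\Theta_n|/|\Theta_n^0|\to1$, for which $\|\hat\theta_n-B\|\to0$ almost surely.*

*Remark 3.1.* Theorems 3.3(ii) and 3.4 concern the estimate (3.1) on suitably chosen nets. They do not assert that every net, or every estimate, fails.

Their examples satisfy the design assumption of RY for every $\lambda<1/(2d)$, a range which includes the value in Lemma 2.2 of that paper. Indeed, since $\sum\rho(k)<\infty$, the count in a cube of side of order $n^{-\lambda}$ has variance $O(n^{1-\lambda d})$. By Chebyshev's inequality, all cubes of a grid receive at least half their expected count, except with probability $O(n^{2\lambda d-1})$.

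**PROOF OF THEOREM 3.1.** Let
$$W_n=\max_{k<\ell,\;j}\Big|\frac1n\sum_{i=1}^n g_{k\ell j}(Z_i)-Eg_{k\ell j}(Z_1)\Big|.$$
Let $\theta_j$ be within $a$ of $\theta$ in the sup-norm, and write $\hat\theta_n=\theta_{j'}$. By (A2), $|Eg_{k\ell j}|\le C_2a/2$ for all $k<\ell$. Hence
$$D_n(\theta_{j'})\le D_n(\theta_j)\le C_2a/2+W_n,$$
and therefore $|Eg_{k\ell j'}|\le C_2a/2+2W_n$ for all $k<\ell$.

If $j\ne j'$, take $\{k,\ell\}=\{j,j'\}$. Scheffé's identity, (A2) and (A3) give
$$|Eg_{k\ell j}-Eg_{k\ell j'}|\ge C_1M_1\|\theta_j-\theta_{j'}\|/2.$$
It follows that, for any dependence structure,
$$\|\hat\theta_n-\theta\|\le C(a+W_n).\tag{3.3}$$

Lemma 2.1, applied to the at most $N^3$ functions $(g_{k\ell j}-Eg_{k\ell j})/2$, yields (3.2). Parts (i) and (ii) follow from the entropy bound, because $\exp(C\sqrt{\log 2x})$ grows more slowly than any power of $x$. □

This argument does not condition on the design. In particular, the responses need not remain mixing when the design is held fixed.

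**PROOF OF COROLLARY 3.1.** For $\vartheta,\theta\in\Theta$ and $0<h\le1$, Proposition 2 of Yatracos (1989b) gives
$$\|\vartheta^{(s)}-\theta^{(s)}\|\le C\big(h^{q-[s]}+h^{-[s]}\|\vartheta-\theta\|\big).$$
Take $h=(m/n)^{1/(2q+d)}$. □

**PROOF OF THEOREM 3.2.** The upper bound is Theorem 3.1(ii).

For $n'$ independent observations, the standard lower bound is $c\,n'^{-q/(2q+d)}$; cf. Stone (1982). In the binary model it follows from Assouad's lemma, with $h^{-d}$ disjoint smooth bumps of height $ch^q$ and $1/h=\lceil n'^{1/(2q+d)}\rceil$. It holds for the Bayes risk under uniformly random signs of the bumps.

Let $0<\varphi_0<1/2$. Form a stationary Markov chain which repeats its current pair with probability $\varphi_0^{1/m}$, and otherwise draws a fresh pair from the model. Then $\varphi(m)\le\varphi_0$. The expected number of fresh draws at times $2,\dots,n$ is at most $(n/m)\log(1/\varphi_0)$. So, with probability at least $1/2$, the sample uses at most
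$$n'=1+\lceil2(n/m)\log(1/\varphi_0)\rceil$$
independent pairs. The times of the fresh draws are independent of the pairs, and their law does not involve $\theta$. Conditioning on them gives the lower bound.

For $\varphi_0=1/2$, let $\{\delta_i\}$ be a stationary chain on $\{0,1\}$ which is redrawn uniformly with probability $1/(2n)$ at each step. Given this chain, let the pairs be independent, with $X_i$ uniform and $Y_i$ independent of $X_i$ with mean $t\delta_i$, where $t=\pm B$. Then $\theta\equiv t/2$.

Given the past, the law of the future from time $k$ is a mixture of two fixed laws, indexed by $\delta_k$. The weights differ from $1/2$ by at most $\frac12(1-1/(2n))^k$. Thus $\varphi(k)<1/2$ for all $k$.

With probability at least $1/4$, $\delta_1=\dots=\delta_n=0$. On this event the sample has the same law for both signs of $t$. The two parameters are at distance $B$, so one of the two risks is at least $B/8$. □

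**PROOF OF THEOREM 3.3(i).** By (2.1) and a union bound, for all $x\ge0$, with probability at least $1-e^{-x}$,
$$nW_n\le C\{\sqrt{n(H_n+x)}+(H_n+x)^{1/\gamma}\}.$$
Integrate this bound, and use (3.3) and the boundedness of $\Theta$. □

The two remaining proofs share a construction. In the binary model,
$$g_{k\ell j}(x,y)=\tfrac12h(x)(y-\theta_j(x)),\qquad h=\operatorname{sgn}(\theta_k-\theta_\ell).$$
Dropping the factor $1/2$, the criterion becomes
$$D_n(\vartheta)=\max_h\Big|\frac1n\sum_{i=1}^n h(X_i)(Y_i-\vartheta(X_i))\Big|,\tag{3.4}$$
where $h$ ranges over the signs of differences of net points.

Let $x^{(1)}$ be the first coordinate of $x$. Its binary digits are coded by $\epsilon_s(x)=\operatorname{sgn}\sin(2^s\pi x^{(1)})$. For an integer $u\ge0$, let $\bar x$ consist of the first $u$ digits and the other $d-1$ coordinates.

Take the $\bar X_i$ independent and uniform, the $Y_i$ independent signs with mean $t$, and independent copies $\xi^{(1)},\xi^{(2)},\dots$ of the sequence in Lemma 2.2. All these are mutually independent. Define the remaining digits of $X_i$ by
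$$\epsilon_{u+s}(X_i)=Y_i\,\xi_i^{(s)},\qquad s\ge1.\tag{3.5}$$
Given $Y_i$, these digits are independent and fair. Hence $X_i$ is uniform and independent of $Y_i$, and the model holds with $\theta\equiv t$. By the Csáki–Fischer theorem, $\rho(k)\le\exp(-k^\gamma)$.

Finally, there is $c_0\in(0,1)$ such that every $a_n$-net has at least $\exp(2c_0H_n)$ points for large $n$. Put $N'=\lceil\exp(c_0H_n)\rceil$. Adding $N'+1$ points changes the cardinality by a factor tending to 1.

**PROOF OF THEOREM 3.3(ii).** Use (3.5) with $t=0$.

*Step 1: the net.* Choose a constant $t_0\in(-B,B)$ which no member of $\Theta_n^0$ equals on a set of positive measure. Adjoin it, and call the resulting points and their sign functions *basic*.

Choose $u\ge2$ so large that two conditions hold. First, each basic point is uniformly within $1/n$ of a function of $\bar x$. Second, outside one set of measure at most $n^{-2}$, all basic signs agree with $\{-1,0,1\}$-valued functions of $\bar x$. This is possible by uniform continuity and martingale convergence.

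Let $G=\{x:x^{(1)}<1/4\}$. For $s\le N'$, define
$$\psi_s(x)=|x^{(1)}-1/4|^{p+2}\times\begin{cases}\sin(2^{u+s}\pi x^{(1)}),&x\in G,\\1,&x\notin G.\end{cases}$$
These functions are of class $C^{p+1}$. Almost everywhere, $h_s=\operatorname{sgn}\psi_s$ equals $\epsilon_{u+s}$ on $G$ and 1 off $G$.

Adjoin the points $t_0+\tau_s\psi_s$, where $1/n>\tau_1>\tau_2>\dots>0$ are chosen successively so small that these points belong to $\Theta$ and the following holds outside a set of measure at most $n^{-2}$. The sign of the difference between a new point and a member of $\Theta_n^0$ is unchanged when the new point is replaced by $t_0$. The sign of $\tau_s\psi_s-\tau_{s'}\psi_{s'}$ is $h_s$ whenever $s<s'$.

With probability at least $1-2/n$, no design point lies in either exceptional set. The maximum in (3.4) is then over the basic signs and all the $h_s$.

*Step 2: bounds on the sample.* The pairs $(\bar X_i,Y_i)$ are independent. By Hoeffding's inequality and a union bound, with probability tending to 1,
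$$\max_{h\text{ basic}}\Big|\frac1n\sum h(X_i)Y_i\Big|\le Ca_n,\qquad
\frac1n\sum|\vartheta(X_i)|\le\|\vartheta\|+Ca_n\quad(\vartheta\in\Theta_n).\tag{3.6}$$
With probability tending to 1, at most one third of the design points lie in $G$. Then
$$\tfrac13\le\frac1n\sum h_s(X_i)\le1\qquad(s\le N').\tag{3.7}$$

Next, consider
$$T_s=\frac1n\sum_{i=1}^n h_s(X_i)Y_i=\frac1n\sum_{i=1}^n\big\{I(X_i\notin G)Y_i+I(X_i\in G)\xi_i^{(s)}\big\},\qquad M=\max_sT_s.$$
Let $l_n=\lceil(\log n)^{2/\gamma}\rceil$ and $e_n=a_n\sqrt{l_n}$. Since $\gamma<d/(q+d)$, we have $e_n=o(r_n)$.

In the definition of $\xi^{(s)}$, delete all intervals with more than $l_n$ points. This can only decrease the summands of $T_s$. The modified summands have mean at least $-2\sum_{l>l_n}l\nu_l\ge-a_n$ for large $n$, and they are independent along progressions of step $l_n$. By Hölder's inequality and Hoeffding's lemma, a sum of at most $n$ consecutive ones falls more than $x$ below its mean with probability at most $\exp(-x^2/(4l_nn))$.

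Let $K=\min\{n,\lfloor(c_0H_n/(2\beta))^{1/\gamma}\rfloor\}$, so that $K/n\asymp r_n$. A union bound now shows that, with probability tending to 1,
$$\min_sT_s\ge-Ce_n,\qquad \min_s\frac1n\sum_{K<i\le n}h_s(X_i)Y_i\ge-Ce_n.\tag{3.8}$$

By Lemma 2.2, each $\xi^{(s)}$ begins with $K$ ones with probability at least $(\kappa/2)\exp(-c_0H_n/2)$. Hence some $s\le N'$ has this property, with probability tending to 1. For such an $s$, the first $K$ summands of $T_s$ are $I(X_i\notin G)Y_i+I(X_i\in G)$. These variables do not depend on $s$, and are i.i.d. with mean $1/4$. Together with (3.8), this gives, with probability tending to 1,
$$M\ge K/(5n)-Ce_n\ge c\,r_n.\tag{3.9}$$

*Step 3: the minimizer must move.* Work on the intersection of the preceding events. Put $b=B/2\le1/2$. Since $0<M\le1$, some $\vartheta\in\Theta_n^0$ is uniformly within $a_n$ of the constant $bM$.

By (3.6), each basic sign contributes at most $bM+Ca_n$ to $D_n(\vartheta)$. By (3.7) and (3.8), for every $s$,
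$$-bM-Ce_n\le\frac1n\sum h_s(X_i)(Y_i-\vartheta(X_i))\le(1-b/3)M+Ce_n.$$
As $b\le1-b/3$, it follows that
$$D_n(\hat\theta_n)\le D_n(\vartheta)\le(1-b/3)M+Ce_n.$$
On the other hand, the index attaining $M$, together with (3.6), gives
$$D_n(\hat\theta_n)\ge M-\|\hat\theta_n\|-Ca_n.$$
Therefore $\|\hat\theta_n\|\ge bM/3-Ce_n$, and (3.9) completes the proof. □

**PROOF OF THEOREM 3.4.** Use (3.5) with $u=0$ and the given $t$. This sequence depends neither on $n$ nor on the nets. Adjoin to $\Theta_n^0$ the zero function and the functions $\tau_s\sin(2^s\pi x^{(1)})$, $s\le N'$, with $\tau_s>0$ small enough for membership in $\Theta$. Each $\epsilon_s$, $s\le N'$, then occurs in (3.4), up to sign.

Since $n^\gamma=o(H_n)$, Lemma 2.2 and the Borel–Cantelli lemma show that, almost surely, for all large $n$ some $\xi^{(s)}$ with $s\le N'$ begins with $n$ ones. For this $s$, $\epsilon_s(X_i)=Y_i$ for all $i\le n$. This sign function attains the largest value that any sign function can give in (3.4). Thus, simultaneously for all $\vartheta\in\Theta_n$,
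$$D_n(\vartheta)=\frac1n\sum|Y_i-\vartheta(X_i)|=1-\frac1n\sum Y_i\vartheta(X_i).$$
By the ergodic theorem and the compactness of $\Theta$, the last average converges a.s. to $t\int\vartheta$, uniformly over $\Theta$. The nets approximate the constant $B$, and $t>0$. Hence $\int\hat\theta_n\to B$. Since $\hat\theta_n\le B$, this is the assertion. □

## Appendix

The proof of Lemma 2.1 rests on the following bound for conditional means. In this lemma and in the proof of Lemma 2.1, constants depend only on $\varphi_0$.

**LEMMA A.1.** *Suppose $\varphi(1)\le\varphi_0<1/2$. Let $g(Z_1)$ be centered and bounded by $K$, with standard deviation $\sigma$, and put $S_k=\sum_{i=1}^kg(Z_i)$. Then, for all $j\ge0$, almost surely,*
$$|E(S_{2^j}\mid\mathcal F_0)|\le C\big\{K+(2^j\sigma K)^{1/2}e^{C\sqrt j}\big\}.$$

PROOF. We may suppose that $K=1$ and $\sigma>0$.

*Step 1: weighted sums.* For real weights $w_1,\dots,w_k$, put $T_l=\sum_{i=1}^lw_ig(Z_i)$ and
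$$\tau=\max_{0\le l\le k}\|T_k-T_l\|_2,\qquad b=\max_i|w_i|.$$
We claim that
$$E(|T_k|\mid\mathcal F_0)\le C(\tau+b).\tag{A.1}$$

Fix $\varphi'\in(\varphi_0,1/2)$, and let $t=\tau/\sqrt{\varphi'-\varphi_0}$. Chebyshev's inequality and the mixing assumption give
$$P(|T_k-T_l|>t\mid\mathcal F_l)\le\varphi'\qquad(0\le l\le k).$$
Let $\nu$ be the first time after $l$ at which $|T_\nu-T_l|>2t$. If $\nu\le k$ and $|T_k-T_\nu|\le t$, then $|T_k-T_l|>t$. Conditioning at time $\nu$ therefore yields
$$P(\nu\le k\mid\mathcal F_l)\le\varphi'/(1-\varphi')<1.$$
At time $\nu$, the displacement is at most $2t+b$. Iterating over successive exit times, we obtain, for all integers $r\ge1$,
$$P(|T_k|>r(2t+b)\mid\mathcal F_0)\le\{\varphi'/(1-\varphi')\}^r.$$
This proves (A.1).

*Step 2: two recursions.* Put $v_j=\|S_{2^j}\|_2$ and $e_j=\|E(S_{2^j}\mid\mathcal F_0)\|_2$. Let $V=S_{2^j}$, and let $U$ be the sum of the preceding $2^j$ terms. Since $EUV\le v_je_j$,
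$$v_{j+1}\le\sqrt2\,(v_j+e_j/2).\tag{A.2}$$

For almost all pairs of pasts $\omega,\omega'$, the two conditional laws of $V$ have a common part of mass at least $1-2\varphi_0$. The inequality $(x-y)^2+(x-y')^2\ge(y-y')^2/2$ thus gives
$$E\{(V-U)^2\mid\omega\}+E\{(V-U)^2\mid\omega'\}\ge\tfrac12(1-2\varphi_0)\{U(\omega)-U(\omega')\}^2.$$
Integrating over independent pasts, we get $E(V-U)^2\ge(1-2\varphi_0)v_j^2/2$. Since $v_{j+1}^2=4v_j^2-E(V-U)^2$, there is $\delta\in(0,1/2)$, depending only on $\varphi_0$, such that
$$v_{j+1}\le2^{1-\delta}v_j.\tag{A.3}$$

*Step 3: all scales at once.* Let $j_0\ge0$ be the largest integer with $2^{j_0}\sigma\le1$. Define
$$s_j=2^{(j-j_0)/2}\quad(0\le j\le j_0),\qquad s_{j+1}=\max\{\sqrt2s_j,v_{j+1}\}\quad(j\ge j_0).$$
By $v_j\le2^j\sigma$ and (A.3),
$$v_j\le s_j,\qquad\sqrt2\le s_{j+1}/s_j\le2^{1-\delta}.\tag{A.4}$$

Let $F$ be the spectral measure of $\{g(Z_i)\}$ on $[-\pi,\pi]$. The Dirichlet kernel of length $2^l$ has modulus at least $2^{l+1}/\pi$ on $|x|\le\pi2^{-l}$. Hence
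$$F\{|x|\le\pi2^{-l}\}\le C4^{-l}s_l^2.$$
In particular, $F\{0\}=0$.

Take a finitely supported vector $(c_j)_{j\ge j_0}$ with $\sum c_j^2=1$. Apply (A.1) to $\sum_jc_jS_{2^j}/s_j$. Its weights satisfy $b\le\sum_{j\ge j_0}1/s_j\le C$.

To bound $\tau$, note that every tail of the weight sequence is a sum, with coefficients $c_j/s_j$, of indicators of intervals of length at most $2^j$. On the band $\pi2^{-l-1}<|x|\le\pi2^{-l}$, the modulus of its Fourier transform is therefore at most
$$\sum_j\frac{|c_j|}{s_j}\min(2^j,2^{l+1})\le\frac{2^{l+1}}{s_l}\sum_j|c_j|2^{-\delta|j-l|},$$
by (A.4). Squaring, integrating against $F$, and using Young's convolution inequality, we obtain
$$\tau^2\le C\sum_{l\ge0}\Big(\sum_j|c_j|2^{-\delta|j-l|}\Big)^2\le C.$$
Thus $|\sum_jc_jE(S_{2^j}\mid\mathcal F_0)/s_j|\le C$ a.s. Taking the supremum over a countable dense set of vectors gives
$$\sum_{j\ge j_0}\{E(S_{2^j}\mid\mathcal F_0)\}^2/s_j^2\le C\quad\text{a.s.}\tag{A.5}$$

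Taking expectations, $\sum_{j\ge j_0}e_j^2/s_j^2\le C$. By (A.2), $s_{j+1}\le\sqrt2s_j\{1+e_j/(2s_j)\}$ for $j\ge j_0$. The Cauchy–Schwarz inequality now yields
$$s_j\le2^{(j-j_0)/2}e^{C\sqrt j}\le(2^{j+1}\sigma)^{1/2}e^{C\sqrt j}.$$
For $j\ge j_0$, the lemma follows from this and (A.5). For $j<j_0$, it follows from (A.1) with unit weights, since then $\tau\le2^j\sigma\le1$. □

**PROOF OF LEMMA 2.1.** Split the indices into $m$ progressions of step $m$. Each has first mixing coefficient at most $\varphi_0$, and is a union of stretches of distinct dyadic lengths not exceeding $2n/m$. By the triangle inequality, it suffices to treat $m=1$ and $n=2^J$. After adjoining the functions $-g_s$, we may omit absolute values and suppose that $N\ge2$.

Write $g=(g_1,\dots,g_N)$ and $\mathbf S_i=\sum_{l=1}^ig(Z_l)$. Put
$$\lambda=\sqrt{(\log N)/n},\qquad\eta=\sqrt{n\log N}.$$
For $u\in\mathbb R^N$, let $\sigma(u)=\|u\cdot g(Z_1)\|_2$, and define a norm by
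$$\|u\|_*^2=|u|_1^2/\lambda+\eta\,\sigma(u)^2.$$
For probability vectors $w$ and for $x\in\mathbb R^N$, set
$$R(w)=\frac1\lambda\sum_sw_s\log(Nw_s)+\frac\eta2\sigma(w)^2,\qquad\Phi(x)=\max_w\{w\cdot x-R(w)\}.$$
Since $0\le R\le3\eta/2$,
$$\Phi(0)\le0,\qquad\max_sx_s\le\Phi(x)+3\eta/2.\tag{A.6}$$

The maximizer $w(x)$ is unique and has positive coordinates. The first-order condition and Pinsker's inequality give, for every probability vector $w'$,
$$\Phi(x)-\{w'\cdot x-R(w')\}=\frac{\mathrm{KL}(w'\mid w(x))}\lambda+\frac\eta2\sigma(w'-w(x))^2\ge\frac12\|w'-w(x)\|_*^2.\tag{A.7}$$
Define $\Delta(y,x)=\Phi(y)-\Phi(x)-w(x)\cdot(y-x)$. Then
$$\tfrac12\|w(y)-w(x)\|_*^2\le\Delta(y,x)\le\tfrac\lambda2|y-x|_\infty^2.\tag{A.8}$$
The left inequality is (A.7) at the point $y$, with $w'=w(x)$. For the right one, (A.7) at $x$ with $w'=w(y)$ gives $\Delta(y,x)\le u\cdot(y-x)-|u|_1^2/(2\lambda)$, where $u=w(y)-w(x)$.

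We also have the identity
$$\Delta(z,x)=\Delta(y,x)+\Delta(z,y)+\{w(y)-w(x)\}\cdot(z-y).\tag{A.9}$$

For $0\le j\le J$, let
$$b_j=\sum_{i=1}^{n/2^j}E\,\Delta(\mathbf S_{i2^j},\mathbf S_{(i-1)2^j}).$$
By (A.8), $b_0\le n\lambda/2$. Since $w(0)$ is not random and $E\mathbf S_n=0$, we have $b_J=E\Phi(\mathbf S_n)-\Phi(0)$.

Apply Lemma A.1 to $u\cdot g$, with $K=|u|_1$. Note that $|u|_1\le\sqrt\lambda\|u\|_*$, $\sigma(u)\le\eta^{-1/2}\|u\|_*$ and $\lambda/\eta=1/n$. This gives, almost surely,
$$|u\cdot E(\mathbf S_{i+2^j}-\mathbf S_i\mid\mathcal F_i)|\le\kappa_j\|u\|_*,\qquad\kappa_j=C\big\{\sqrt\lambda+2^{j/2}n^{-1/4}e^{C\sqrt J}\big\}.\tag{A.10}$$
By continuity in $u$, the null set can be chosen independently of $u$. So (A.10) also holds for $\mathcal F_i$-measurable $u$.

Now merge adjacent blocks of length $2^j$ by means of (A.9). In each cross term, $w(y)-w(x)$ is known at the start of the second block. By (A.10) and (A.8), the expectation of this term is at most $\kappa_j\{2E\Delta(y,x)\}^{1/2}$. There are $n2^{-j-1}$ such terms, so the Cauchy–Schwarz inequality gives
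$$b_{j+1}\le b_j+\kappa_j(n2^{-j}b_j)^{1/2},\qquad\text{whence}\qquad\sqrt{b_{j+1}}\le\sqrt{b_j}+\tfrac12\kappa_j(n2^{-j})^{1/2}.$$
Summing over $j$,
$$\sqrt{b_J}\le C\sqrt{n\lambda}+CJn^{1/4}e^{C\sqrt J}.$$
Squaring, absorbing $J^2$ into the exponential, and using (A.6), we conclude that
$$E\max_s(\mathbf S_n)_s\le C\sqrt n\,\big\{\sqrt{\log N}+e^{C\sqrt J}\big\}.\qquad\square$$

**PROOF OF LEMMA 2.2.** The number of intervals covering a given point is Poisson with mean $\sum l\nu_l=\sum\mu_l=\log2$. Hence $E\xi_i=0$. The intervals which start at 1 and have at least $K$ points have total intensity $\mu_K<1$. One of them is present with probability at least $\mu_K/2$, which gives the second inequality.

To bound $\rho(k)$, observe that an interval containing neither 0 nor $k$ affects at most one of $(-\infty,0]$ and $[k,\infty)$. By independence and the Csáki–Fischer theorem, such intervals may be ignored. The others form a Poisson process of finite total intensity.

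Mark each of them by the numbers $U$ and $V$ of its points in $(-\infty,0]$ and $[k,\infty)$, respectively. The past depends on these intervals only through the collection of nonzero marks $U$, and the future only through the nonzero marks $V$. For $u,v\ge1$, the intensities of $\{U=u\}$, $\{V=v\}$ and $\{U=u,V=v\}$ are $\mu_u$, $\mu_v$ and $\nu_{u+v+k-1}$. Put
$$\chi_k^2=\sum_{u,v\ge1}\frac{\nu_{u+v+k-1}^2}{\mu_u\mu_v}.$$

Replace the Poisson process by $M$ independent trials. Each trial produces a given interval with probability equal to its intensity divided by $M$, and otherwise produces the marks $(0,0)$. Consider one trial, and functions $F,G$ with $F(0)=G(0)=0$, which is no restriction for correlations. The Cauchy–Schwarz inequality gives
$$|EF(U)G(V)|\le\chi_k\|F\|_2\|G\|_2,\qquad(EF)^2\le\|F\|_2^2/M,\qquad(EG)^2\le\|G\|_2^2/M.$$
So the maximal correlation is at most $(\chi_k+1/M)/(1-1/M)$ for one trial. By the Csáki–Fischer theorem, the same bound holds for all $M$ trials together.

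As $M\to\infty$, the resulting collection of intervals converges to the Poisson process in total variation. The limiting bound $\chi_k$ therefore holds for bounded functions, and by approximation for square integrable ones. Thus $\rho(k)\le\chi_k$.

Finally, for each $l>k$ there are at most $l$ pairs with $u+v+k-1=l$. For these, $u^\gamma+v^\gamma\le2^{1-\gamma}l^\gamma$. Since $\nu_l\le\mu_l$,
$$\chi_k^2\le\sum_{l>k}l\exp\{-\beta(2-2^{1-\gamma})l^\gamma\}\le\exp(-2k^\gamma)$$
for all $k\ge1$, once $\beta$ is large enough. □
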